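# Inverse Theorems for the Limiting BCQ on Infinite-Dimensional Separable Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Théra and Yao proved that a metrically subregular closed multifunction between Asplund spaces satisfies the limiting Basic Constraint Qualification (BCQ): every limiting normal to the solution set lies in the range of the coderivative. We determine how far this relation can be strengthened when the domain is an infinite-dimensional separable Asplund space.

For a finite-dimensional range it cannot be strengthened at all. Any two weak\* σ-compact cones related by the BCQ are the normal cone and the coderivative of one metrically regular system. The system may be given by a single-valued map with any prescribed concave modulus of continuity weaker than Lipschitz.

For one real Lipschitz inequality it can be strengthened. We prove three further conditions, which also hold in finite dimensions. The main one is a reverse inclusion, which bounds the subdifferential by means of the normal cone. On infinite-dimensional separable Asplund spaces, these conditions characterize the pairs of normal cone and subdifferential that occur.

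## 1. Introduction

The aim of this paper is to find all the relations that metric subregularity imposes on two objects at the reference point: the limiting normal cone to the solution set and the limiting coderivative.

A multifunction $F:X\rightrightarrows Y$ is *metrically subregular* at $(0,0)\in\operatorname{gph}F$ if, for some $\tau>0$,
$$d(x,F^{-1}(0))\le\tau\,d(0,F(x))\quad\text{for all $x$ near }0.$$
It is *metrically regular* there if $d(x,F^{-1}(y))\le\tau\, d(y,F(x))$ for all $(x,y)$ near $(0,0)$. For $F(x)=[f(x),\infty)$, subregularity is the error bound $d(x,S_f)\le\tau f_+(x)$, where $S_f=\{f\le0\}$ and $f_+=\max\{f,0\}$.

Dual necessary conditions were obtained for convex inequalities by Lewis and Pang [5], and for convex multifunctions by Zheng and Ng [8]. Nonconvex versions appear in [3, 4]. For closed multifunctions between Asplund spaces, Wei, Théra and Yao [7, Theorem 3.1] showed that subregularity implies the *limiting BCQ*
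$$N(F^{-1}(0),0)\subseteq D^*F(0,0)(Y^*).\tag{1.1}$$
They applied this to conic inequalities [7, Theorem 4.1]. For finite-dimensional $X$ they added a uniform bound on the multipliers [7, Theorems 3.6 and 4.6].

We ask whether anything beyond (1.1) is true. Let $X$ be an infinite-dimensional separable Asplund space.

* For $Y=\mathbb R^m$, nothing more is true (Theorem 3.1). This remains so if one assumes metric regularity, and if $F=f+K$ with $K\ne Y$ a closed convex cone and $f$ Hölder of every order below one. The only additional restriction is that multipliers lie in the dual cone of $K$.
* For a real Lipschitz function, more is true (Theorem 4.1, which also covers $\dim X<\infty$). For instance, if $\partial f(0)$ consists of two independent functionals, both must be normal to $S_f$. The general condition combines the convex geometry of $\partial f(0)$ with its connectedness.
* For real Lipschitz functions, the conditions of Theorem 4.1 cannot be improved further (Theorem 4.2).

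The closest earlier constructions prescribe a single object. Borwein, Moors and Wang [1] obtain Lipschitz functions with prescribed subdifferentials by category methods. Daniilidis, Deville and Tapia-García [2] realize the compact connected subsets of $\mathbb R^n$ with nonempty interior as limiting subdifferentials. An example of Fitzpatrick [6, Example 1.7] gives a nonclosed limiting normal cone in Hilbert space. From that example we borrow the idea of adding weak\* null terms to normals. The logarithmic cutoffs and infimal convolutions used below are standard devices. We know of no earlier description of the possible pairs, and of no earlier form of condition (L3) of Section 4.

Section 2 collects the tools. Section 3 treats multifunctions and conic inequalities, and Section 4 treats Lipschitz inequalities. A short conclusion follows.

## 2. Notation and background material

Throughout, $X$ is a separable Asplund space, $\mathbf B^*$ is the closed unit ball of $X^*$, and $\mathbf B(x,r)$ is an open ball. **Topological terms in dual spaces refer to the weak\* topology unless the norm is mentioned.** Cones contain $0$ and need not be convex. We put $\operatorname{cone}Z=\{0\}\cup\mathbb R_+Z$.

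**Normal cones, subdifferentials and coderivatives.** We write $\widehat N,\widehat\partial,\widehat D^*$ for the Fréchet constructions, and $N,\partial,D^*$ for their sequential outer limits, as in [6, 7]. Thus $x^*\in D^*F(x,y)(y^*)$ means $(x^*,-y^*)\in N(\operatorname{gph}F,(x,y))$.

The ball $\mathbf B^*$ is compact and metrizable, so outer limits of uniformly bounded sets are compact. Hence limiting normal cones are σ-compact. If $f$ is Lipschitz near $0$, then $\partial f(0)$ is nonempty and compact, and each neighbourhood of it contains $\partial f(x)$ for all $x$ near $0$.

Two facts follow directly from the definitions.

* If $\Psi$ is Lipschitz near $x$, then $\widehat D^*\Psi(x)(z^*)=\widehat\partial\langle z^*,\Psi\rangle(x)$.
* A Fréchet subgradient of a pointwise minimum is a Fréchet subgradient of each function attaining that minimum.

For a nonempty compact $E\subseteq X^*$, put
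$$\varphi_E(x)=\min_{k\in E}\langle k,x\rangle,\qquad \sigma_E(x)=\max_{k\in E}\langle k,x\rangle .$$
By the second fact, $\widehat\partial\varphi_E(x)\subseteq E$.

We use the following known results.

**Lemma 2.1.** *In Asplund spaces the following hold.*

(a) [6, Theorem 2.33] *Let $g_1$ be lower semicontinuous, $g_2$ Lipschitz, and $\varepsilon>0$. Each element of $\widehat\partial(g_1+g_2)(x)$ is within norm distance $\varepsilon$ of $\widehat\partial g_1(x_1)+\widehat\partial g_2(x_2)$ for some $x_1,x_2\in\mathbf B(x,\varepsilon)$.*

(b) [6, Corollary 3.50] *If $g$ is Lipschitz on an open convex set $\Omega$ and $x,y\in\Omega$, then*
$$g(x)-g(y)\le\sup\{\langle x^*,x-y\rangle:x^*\in\widehat\partial g(z),\ z\in\Omega\}.$$

(c) [6, Corollary 3.43] *If $f$ is real and Lipschitz, and $\vartheta:\mathbb R\to\mathbb R$ is convex and nondecreasing, then $\partial(\vartheta\circ f)(x)\subseteq\partial\vartheta(f(x))\,\partial f(x)$.*

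(d) [6, Corollary 1.96], [7, Lemmas 2.3 and 2.4] *Let $S$ be closed. For $x\in S$ one has $\widehat\partial d(\cdot,S)(x)=\widehat N(S,x)\cap\mathbf B^*$. For $x\notin S$, each element of $\widehat\partial d(\cdot,S)(x)$ is a norm limit of Fréchet normals at points $a_n\in S$ with $\|x-a_n\|\to d(x,S)$. Points with a nonzero Fréchet normal are dense in the boundary of $S$.*

(e) [6, Theorems 4.1 and 4.5] *A closed multifunction is metrically regular at $(0,0)$ if, for some $\kappa$, one has $\|y^*\|\le\kappa\|x^*\|$ whenever $x^*\in\widehat D^*F(x,y)(y^*)$ with $(x,y)$ near $(0,0)$.*

(f) [7, Theorems 3.1 and 3.2, (i)⇒(ii)] *A closed multifunction that is metrically subregular at $(0,0)$ satisfies (1.1). Moreover, for $x\in F^{-1}(0)$ near $0$, each element of $\widehat N(F^{-1}(0),x)$ is a norm limit of elements of $\widehat D^*F(u_n,v_n)(Y^*)$ with $(u_n,v_n)\to(x,0)$.*

**Lemma 2.2.** (a) *Let $g$ be Lipschitz on the closed ball of centre $y$ and radius $r$, with $g(y)\le\inf g+\varepsilon r$. Then $g$ has a Fréchet subgradient of norm at most $3\varepsilon$ at some point of $\mathbf B(y,r)$.*

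(b) *Let $f$ be Lipschitz with $f(0)=0$. Suppose that its Fréchet subgradients have norm at least $c>0$ at all points near $0$ where $f>0$. Then $f$ has an error bound at $0$. In particular, this holds if $0\notin\partial f(0)$.*

**Proof.** For (a), apply Ekeland's principle with slope $2\varepsilon$, and then Lemma 2.1(a). For (b), let $x$ be near $0$ with $f(x)>0$. By (a) with $\varepsilon=c/4$, the closed ball of centre $x$ and radius $4f(x)/c$ must meet $S_f$. ∎

**Lemma 2.3.** *If $\dim X=\infty$, there are unit functionals $e_n^*\to0$ such that $\max_n|a_n|\le4\|\sum a_ne_n^*\|$ for all finite sums. Every finite subfamily has biorthogonal vectors in $X$ of norm at most $5$.*

**Proof.** After choosing $e_1^*,\dots,e_j^*$, fix a finite set of unit vectors that norms their span within a factor $2$. Require all later functionals to vanish on this set and on the first $j$ terms of a fixed dense sequence. Then $e_n^*\to0$, and each partial sum of $\sum a_ne_n^*$ has at most twice the norm of the whole sum. This gives the inequality. The last assertion follows by duality in the finite-dimensional quotient of $X$ by the common kernel. ∎

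**Slow cutoffs.** For $R>0$ and $0<\delta\le1$, the function
$$\theta(t)=\min\{1,\delta(\log(R/t))_+\}$$
equals $1$ near $0$, vanishes for $t\ge R$, and satisfies $|\theta'(t)|\le\delta/t$. If $P$ is $L$-Lipschitz and $P(0)=0$, then near any point $x_0$,
$$x\mapsto\big(\theta(\|x\|)-\theta(\|x_0\|)\big)P(x)\quad\text{is $2\delta L$-Lipschitz.}\tag{2.1}$$

## 3. Optimality of the Limiting BCQ for Multifunctions and Conic Inequalities

In this section $Y=\mathbb R^m$ is Euclidean, $K\ne Y$ is a closed convex cone, and $K^+=\{y^*:\langle y^*,y\rangle\ge0\text{ for all }y\in K\}$. We say that $F$ *realizes* a pair $(C,G)$ if $0\in F(0)$ and
$$N(F^{-1}(0),0)=C,\qquad\{(x^*,y^*):x^*\in D^*F(0,0)(y^*)\}=G.$$
With $\pi(x^*,y^*)=x^*$, the limiting BCQ reads $C\subseteq\pi(G)$. The cone $K=\{0\}$ is allowed, and then $K^+=Y^*$.

**Theorem 3.1.** *Let $X$ be an infinite-dimensional separable Asplund space. Let $\omega:\mathbb R_+\to\mathbb R_+$ be continuous, increasing and concave, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. For cones $C\subseteq X^*$ and $G\subseteq X^*\times K^+$, the following are equivalent:*

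(i) *$C$ and $G$ are σ-compact and $C\subseteq\pi(G)$.*

(ii) *$(C,G)$ is realized by a closed multifunction that is metrically subregular at $(0,0)$.*

(iii) *$(C,G)$ is realized by a multifunction $F=f+K$ that is metrically regular at $(0,0)$, where $f:X\to Y$ is continuous, $f(0)=0$, and $\|f(x)-f(x')\|\le\omega(\|x-x'\|)$ for $x,x'$ near $0$.*

**Proof.** Clearly (iii) implies (ii). Lemma 2.1(f) and the σ-compactness of limiting normal cones give (ii)⇒(i). Assume (i).

*Step 1: the data.* Write $G=\bigcup_jZ_j$ and $C=\bigcup_lC_l$ with compact pieces. Countably many compact sets, shrunk by suitable positive factors, have a compact union once $0$ is added. Apply this to the sets $Z_j\cap\pi^{-1}(C_l)$, and then to the sets $Z_j$. We obtain compact sets $G_1\subseteq G_0$, whose elements have both components of norm at most $1/10$, such that
$$\operatorname{cone}G_0=G,\qquad\operatorname{cone}\pi(G_1)=C.$$

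Choose $(k_i,y_i^*)\in G_0$ so that the odd terms have cluster set $G_0$ and the even terms have cluster set $G_1$. Replace any $y_i^*=0$ by an element of $K^+$ of norm $1/i$. This does not change the cluster sets.

Using disjoint groups of the functionals of Lemma 2.3, form operators $J_i,J_i':X\to\mathbb R^m$ (one functional per coordinate) and functionals $p_i^*,q_i^*$. Let $\Pi_i$ be the orthogonal projection onto $(y_i^*)^\perp$. Put
$$T_i=iJ_i,\qquad P_i(x)=i\,\Pi_iJ_i'x+\big(\langle k_i+p_i^*,x\rangle+i|\langle q_i^*,x\rangle|\big)\frac{y_i^*}{\|y_i^*\|^2}.$$

*Step 2: the map.* We choose radii $r_i\downarrow0$ inductively. On the shell $2r_{i+1}<\|x\|\le2r_i$ define
$$f(x)=T_ix+\theta_i(\|x\|)(T_{i+1}-T_i)x+\tilde\theta_i(\|x-c_i\|)(P_i-T_i)(x-c_i),$$
with the following choices.

* The slow cutoff $\theta_i$ vanishes on $[r_i/4,\infty)$, and $r_{i+1}$ is so small that $\theta_i=1$ on $[0,3r_{i+1}]$.
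* The point $c_i$ has norm $r_i$. For even $i$ we require $T_ic_i=0$, and for odd $i$ we require $T_ic_i\notin-K$. This is possible because $T_i$ is onto and has a nontrivial kernel.
* The slow cutoff $\tilde\theta_i$ vanishes on $[\rho_i/2,\infty)$, where $\rho_i\le r_i/4$. For odd $i$, the radius $\rho_i$ is so small that $f\notin-K$ on the closure of $\mathbf B(c_i,\rho_i)$.
* Both cutoffs are so slow that the corresponding error (2.1) is $1/(2i)$-Lipschitz.

Put $f(0)=0$, and $f=T_1$ for $\|x\|>2r_1$.

On shell $i$, both $\|f(x)\|/\|x\|$ and the local Lipschitz constant of $f$ are bounded by a number $L_i$ that does not depend on the radii. Take $r_i$ so small that $4L_i\le\omega(2r_i)/(2r_i)$. Since $\omega(t)/t$ is nonincreasing, both quantities are at most $\omega(\|x\|)/(4\|x\|)$.

Let $x,x'\in\mathbf B(0,2r_1)$ and $t=\|x-x'\|>0$. If the segment $[x,x']$ misses $\mathbf B(0,t)$, then $\|f(x)-f(x')\|\le\omega(t)/4$. Otherwise $\|x\|,\|x'\|\le2t$, and $\|f(x)-f(x')\|\le\omega(2t)/2\le\omega(t)$. So $f$ has the required modulus.

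Put $F=f+K$ and $S=F^{-1}(0)$.

*Step 3: Fréchet normals.* A Fréchet normal to $\operatorname{gph}F$ at $(x,y)$ is also normal to $\operatorname{gph}f$ at $(x,f(x))$, because $\operatorname{gph}F$ contains the corresponding translate of $\operatorname{gph}f$.

First let $x=0$. Given $h\ne0$ and $y\in Y$, Lemma 2.3 provides $w_i\to0$ with $T_i(h+w_i)=y$. For $t_i=r_i/(2\|h\|)$ and large $i$, we have $f(t_i(h+w_i))=t_iy$. Thus every direction is tangent to $\operatorname{gph}f$ at the origin. Taking $y=0$ gives the same for $S$. Neither set has a nonzero Fréchet normal there.

Now let $x$ lie in shell $i$, and let $x^*\in\widehat D^*F(x,y)(\eta)$. Then $x^*\in\widehat\partial\langle\eta,f\rangle(x)$. By (2.1) and Lemma 2.1(a),
$$\|x^*-\lambda k_i-t^*\|\le\|\eta\|/i,\tag{3.1}$$
where $\lambda$ and $t^*$ have one of the following forms, with $\theta\in[0,1]$.

* If $x\notin\mathbf B(c_i,\rho_i)$, then $\lambda=0$ and $t^*=(1-\theta)T_i^*\eta+\theta T_{i+1}^*\eta$.
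* If $x\in\mathbf B(c_i,\rho_i)$, then $\lambda=\theta\langle\eta,y_i^*\rangle/\|y_i^*\|^2$ and
$$t^*=(1-\theta)T_i^*\eta+\theta i(J_i')^*\Pi_i\eta+\lambda p_i^*+i\lambda s\,q_i^*,\qquad |s|\le1.$$
Here $|s|=1$ if $\lambda<0$, because $-|\langle q_i^*,\cdot\rangle|$ has no Fréchet subgradient on $\ker q_i^*$.

Let $M$ be the largest absolute value of a coefficient of $t^*$ with respect to $(e_n^*)$. In the second case, $\eta-\lambda y_i^*=(1-\theta)\eta+\theta\Pi_i\eta$. Hence in both cases
$$|\lambda|\le M,\qquad\lambda\ge-M/i,\qquad\|\eta-\lambda y_i^*\|\le2\sqrt m\,M/i.\tag{3.2}$$
For large $i$ it follows that
$$\|\eta\|\le2M,\qquad\|x^*\|\ge M/4-M/10-2M/i\ge M/10.\tag{3.3}$$
By Lemma 2.1(e), $F$ is metrically regular at $(0,0)$.

*Step 4: limits.* Consider a convergent sequence of such pairs $(x^*,\eta)$, taken at points with $0\ne x\to0$. Then $i\to\infty$. By (3.3), $M$ stays bounded, so $t^*\to0$. By (3.1) and (3.2), the limit is a nonnegative multiple of a cluster point of $(k_i,y_i^*)$. It therefore belongs to $G$.

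Next consider a convergent sequence of Fréchet normals to $S$ at points $0\ne x_n\to0$. Each $x_n$ has a neighbourhood that misses all the balls $\mathbf B(c_i,\rho_i)$ with $i$ odd. By Lemma 2.1(f), these normals can be approximated in norm by elements $x^*$ as in (3.1) for which $i$ is even or $\lambda=0$. Their limit lies in $\operatorname{cone}\pi(G_1)=C$.

For the opposite inclusions, observe that near $c_i$,
$$\langle y_i^*,f(x)-f(c_i)\rangle\ge\langle k_i+p_i^*,x-c_i\rangle.$$
Since $y_i^*\in K^+$, this gives $k_i+p_i^*\in\widehat D^*F(c_i,f(c_i))(y_i^*)$. For even $i$ we have $f(c_i)=0$, so it also gives $k_i+p_i^*\in\widehat N(S,c_i)$. Passing to limits yields all of $G_0$ and all of $\pi(G_1)$. Thus $F$ realizes $(C,G)$. ∎

**Remark 3.1.** The subdifferentials $\partial_Kf(0)$ and $\partial_K^\infty f(0)$ of [7] are the projections of the parts of $G$ where $\|y^*\|=1$ and $y^*=0$, respectively. So Theorem 3.1 also describes their possible joint values with the normal cone.

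## 4. Metric Subregularity of Lipschitz Inequalities

We now show that the hypothesis $\omega(t)/t\to\infty$ in Theorem 3.1 is needed, and we find the replacement for that theorem for real Lipschitz functions.

**Definition 4.1.** Let $A\subseteq X^*$ be compact. A closed convex set $W\subseteq X^*$ is *$A$-isolating* if $A\cap W$ is relatively open in $A$. For $E\subseteq A$ put
$$H_A(E)=A\cap\bigcap\{W:\ W\text{ is $A$-isolating and }E\subseteq W\}.$$

If $A$ is finite, then $H_A(E)=A\cap\operatorname{co}E$. If $A$ is connected and $E\neq\emptyset$, then $H_A(E)=A$.

Given a compact set $A$ and a cone $C$, write
$$D=\overline{\operatorname{co}}\,(A\cap C),\qquad E_+=A\cap[0,1]D,\qquad E_-=A\cap[1,\infty)D.$$
Consider the following conditions.

* **(L1)** $C=\operatorname{cone}B$ for some compact, possibly empty, set $B\subseteq A$.
* **(L2)** If $D=\emptyset$, then $0\in\overline{\operatorname{co}}\,A$.
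* **(L3)** If $D\ne\emptyset$ and $0\notin D$, then $A=H_A(E_+)\cup H_A(E_-)$.

Condition (L1) contains the limiting BCQ. If (L1) holds and $0\notin A$, then $C$ is closed, and one may take $B=A\cap C$.

Under the hypothesis of (L3), both $A$ and $D$ are bounded and bounded away from $0$ in norm. So there is $T\ge1$ with
$$A_0:=E_+\cup E_-=A\cap\mathbb R_+D\subseteq[1/T,T]D.\tag{4.1}$$
The sets $E_\pm$ are then compact, and both contain $A\cap C$.

**Theorem 4.1.** *Let $X$ be a separable Asplund space of any dimension. Let $f:X\to\mathbb R$ be Lipschitz near $0$, with $f(0)=0$ and an error bound at $0$. Then $C=N(S_f,0)$ and $A=\partial f(0)$ satisfy (L1), (L2) and (L3).*

**Proof.** Write $S=S_f$. Let $L$ be a Lipschitz constant and $\tau$ an error bound constant.

*Proof of (L1).* For $x\in S$ near $0$ and $0\neq n^*\in\widehat N(S,x)$, Lemma 2.1(c),(d) give
$$n^*\in\tau\|n^*\|\,\widehat\partial f_+(x)\subseteq[0,\tau\|n^*\|]\,\partial f(x).$$
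Hence
$$n^*=tb\quad\text{with}\quad0<t\le\tau\|n^*\|,\quad b\in Q(x):=\partial f(x)\cap\widehat N(S,x).\tag{4.2}$$
The outer limit $B$ of $Q(x)$ as $x\to0$ in $S$ is a compact subset of $A\cap C$. By (4.2), $C=\operatorname{cone}B$.

*Proof of (L2).* Suppose $0\notin\overline{\operatorname{co}}\,A$. Separation and Lemma 2.1(b) give $u$ with $f(tu)>0$ for small $t>0$. So $0$ is a boundary point of $S$. By Lemma 2.1(d) and (4.2), $B\ne\emptyset$, and hence $D\neq\emptyset$.

*Proof of (L3).* Assume $D\ne\emptyset$ and $0\notin D$. Below, $V$ denotes a closed convex symmetric neighbourhood of $0$ in $X^*$, and $Z_V=(Z+V)\cap L\mathbf B^*$. The meaning of "near $0$" may depend on $V$. For $x$ near $0$,
$$\partial f(x)\subseteq A_V,\qquad\text{and}\qquad Q(x)\subseteq D_V\ \text{ if }x\in S.\tag{4.3}$$
By (4.2), the Fréchet normals to $S$ near $0$ lie in $\mathbb R_+D_V$. Applying Lemma 2.1(b),(d) to $d(\cdot,S)$, we obtain for $x,y$ near $0$:
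$$y\in S\ \text{ and }\ \sigma_{D_V}(x-y)\le0\quad\Longrightarrow\quad x\in S.\tag{4.4}$$

*Step 1: for every $V$,*
$$f\ge\varphi_{(A_0)_V}\quad\text{near }0.\tag{4.5}$$

Fix $u$ with $\varphi_D(u)\ge2$, and put $a=L\|u\|$. Take $V$ so small that $\varphi_{D_V}(u)\ge1$.

If $y$ is near $0$ and $\sigma_{D_V}(-y)<0$, then $f(y)>0$. Otherwise (4.4) would make $0$ an interior point of $S$, whereas $C\ne\{0\}$. Apply this to $y+tu$, with $t$ decreasing to $(\sigma_{D_V}(-y))_+$. We find that $f(y)\ge-a(\sigma_{D_V}(-y))_+$ near $0$.

Choose $\delta>0$ with $\delta\mathbf B^*\subseteq V$, and let $P=[0,a]D_V+\delta\mathbf B^*$. This set is compact and convex. On some ball $\mathbf B(0,R)$, both (4.3) and the inequality $f(y)+\sigma_P(-y)\ge\delta\|y\|$ hold. Define
$$h(x)=\inf_{\|y\|<R}\{f(y)+\sigma_P(x-y)\}.$$
Then $h(0)=0$, and $h\le f$ near $0$. Also $h(x)-h(x')\le\sigma_P(x-x')$, so $\widehat\partial h(x)\subseteq P$. The expression in braces is at least $\delta\|y\|-\sigma_P(-x)$. So for $x$ near $0$, its almost minimizers lie in $\mathbf B(0,R/2)$.

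Take such an $x$, and let $x^*\in\widehat\partial h(x)$ and $\varepsilon>0$. For small $r$,
$$h(x+w)\ge h(x)+\langle x^*,w\rangle-\varepsilon r\qquad(\|w\|\le r).$$
If $y$ is an $\varepsilon r$-minimizer for $h(x)$, it follows that
$$f(y+w)-\langle x^*,w\rangle\ge f(y)-2\varepsilon r\qquad(\|w\|\le r).$$
By Lemma 2.2(a), $x^*$ is within norm distance $6\varepsilon$ of $A_V$. Therefore
$$\widehat\partial h(x)\subseteq P\cap A_V\subseteq\big([0,a]D+(a+1)V\big)\cap A_V.$$
As $V$ shrinks, the compact sets on the right decrease to a subset of $A_0$. So they eventually lie in $(A_0)_{V'}$, for any prescribed $V'$. Lemma 2.1(b) applied to $h$ proves (4.5).

*Step 2: a comparison function.* We treat two cases together. In the *negative case*, $W$ is an $A$-isolating set containing $E_-$, and $\Omega=\{f<0\}$. In the *positive case*, $W$ is an $A$-isolating set containing $E_+$, and $\Omega=\{f>0\}$. We claim that
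$$\text{every limit of Fréchet subgradients of $f$ at points of $\Omega$ tending to $0$ lies in $W$.}\tag{4.6}$$

Replacing $W$ by $W\cap L\mathbf B^*$, we may assume that $W$ is compact. Note that $D\subseteq W$. Since $A\setminus W$ is compact, there is $V$ with
$$A\cap(W+4V)\subseteq W.\tag{4.7}$$
Choose $\delta\in(0,1]$ with $\delta\mathbf B^*\subseteq V$. Put
$$\rho=TL+1,\qquad W'=(W+2V)\cap\rho\mathbf B^*,\qquad\sigma=\sigma_{W'}.$$
Then $W_V+\delta\mathbf B^*\subseteq W'$.

Since $0\notin A$, the Fréchet subgradients of $f$ near $0$ have norm at least some $c>0$. Fix $\Lambda\ge T$ with $\Lambda c>\rho+1$. Let $I=[1,\Lambda]$ in the negative case and $I=[0,1]$ in the positive case. Put
$$g(x)=\max_{\gamma\in I}\gamma f(x).$$
Thus $g=f$ on $\Omega$.

By (4.1), each $k\in A_0$ has a multiple $\gamma k\in W$ with $\gamma\in I$ and $\gamma\le T$. Indeed, if $k=td$ with $d\in D$, then $\gamma=1$ or $\gamma=1/t$ works. Hence (4.5), applied with $V/T$, gives
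$$g(y)\ge-\sigma(-y)\tag{4.8}$$
on some ball $\mathbf B(0,R)$. Shrink $R$ so that (4.3), (4.4) and the lower bound $c$ also hold there.

*Step 3: for $x\in\Omega$ sufficiently near $0$,*
$$\psi(y):=g(y)-g(x)+\sigma(x-y)\ge0\qquad(\|y\|<R/2).\tag{4.9}$$

By (4.8), $\psi\ge-g(x)-\sigma(-x)$ on $\mathbf B(0,R)$, and this bound tends to $0$ with $x$. Suppose that (4.9) fails, with $x$ small. Ekeland's principle gives $y\in\mathbf B(0,3R/4)$ with $\psi(y)<0$ that locally minimizes $\psi+\frac\delta8\|\cdot-y\|$. In particular, $y\ne x$.

By Lemma 2.1(a), there are points $y',y''$ arbitrarily close to $y$ such that, with $z=x-y''\neq0$, some
$$v^*\in\widehat\partial g(y')\quad\text{and}\quad w^*\in\partial\sigma(z)\quad\text{satisfy}\quad\|v^*-w^*\|<\delta/2.$$
We take them so close to $y$ that
$$g(y')-g(x)+\sigma(z)<0,\qquad L\|y'-y''\|\le\delta\|z\|/2.\tag{4.10}$$
We have $w^*\in W'$ and $\langle w^*,z\rangle=\sigma(z)\ge\sigma_{W_V}(z)+\delta\|z\|$. Consequently
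$$v^*\in W+3V,\qquad\|v^*\|\le\rho+1,\qquad\langle v^*,z\rangle>\sigma_{W_V}(z)+\delta\|z\|/2.\tag{4.11}$$

If $y'\in\Omega$, then $v^*\in A_V$. By (4.7) and the first part of (4.11), $v^*\in W_V$. This contradicts the last part of (4.11). In the negative case, $f(y')>0$ is also impossible, since it would give $\|v^*\|\ge\Lambda c>\rho+1$.

In all remaining situations, $y'\in S$ and $g(y')=0$. Since $g\le0$ on $S$, we have $v^*\in\widehat N(S,y')$. By Lemma 2.1(c) and (4.3),
$$v^*=tb\quad\text{with }t\in I,\ b\in D_V\subseteq W_V.$$
(If $t=0$, take any $b\in D_V$.)

In the negative case, (4.10) gives $\langle b,z\rangle\le\sigma(z)<f(x)<0$. As $t\ge1$, we get $\langle v^*,z\rangle\le\langle b,z\rangle\le\sigma_{W_V}(z)$. This contradicts (4.11).

In the positive case, $\langle v^*,z\rangle\le\max\{0,\sigma_{W_V}(z)\}$. So (4.11) forces $\sigma_{W_V}(z)<-\delta\|z\|/2$. By (4.10), $\sigma_{D_V}(x-y')\le0$. Then (4.4) gives $x\in S$, which contradicts $x\in\Omega$. This proves (4.9).

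*Step 4.* By (4.9), $f(x)-f(y)\le\sigma(x-y)$ for all $x,y\in\Omega$ near $0$. Hence $\widehat\partial f(y)\subseteq W'$ at these points. Limits of such subgradients lie in $A\cap W'\subseteq W$, which proves (4.6).

Each $k\in A$ is a limit of Fréchet subgradients along a sequence on which $f$ is always negative, always positive, or always zero. In the first two cases, (4.6) puts $k$ in $H_A(E_-)$ or $H_A(E_+)$. In the third case the subgradients are normal to $S$, so $k\in A\cap C\subseteq E_+$. This proves (L3). ∎

**Corollary 4.1.** *Let $f$ be a real Lipschitz function on a separable Asplund space, with $f(0)=0$. If $\partial f(0)$ is finite and $0\notin\operatorname{co}\partial f(0)$, then*
$$\operatorname{co}N(S_f,0)=\mathbb R_+\operatorname{co}\partial f(0).$$

**Proof.** Lemma 2.2(b) gives the error bound. Condition (L1) gives "$\subseteq$". By (L2), $D\ne\emptyset$, and then (L3) gives $\partial f(0)\subseteq\mathbb R_+D\subseteq\operatorname{co}N(S_f,0)$. ∎

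The converse of Theorem 4.1 needs two lemmas. The first shows that each point of $H_A(E)$ can be made a gradient by a local change of $\varphi_E$.

**Lemma 4.1.** *Let $E\subseteq A\subseteq L\mathbf B^*$ be nonempty compact sets. Let $V$ be an open convex symmetric neighbourhood of $0$, let $r>0$, and let $k\in H_A(E)$. Then there is an $(L+1)$-Lipschitz function $g$ that equals $\varphi_E$ outside $\mathbf B(0,r)$, equals $k$ near $0$, and has all its Fréchet subgradients in $A+V$.*

**Proof.** Let $O=(A+V)\cap\{\|\cdot\|<L+1\}$, a norm-open set. Call a Lipschitz function $g$ *admissible* if:

* $g(0)=0$, and $g=\varphi_E$ outside a bounded set;
* for some $\delta>0$, one has $\widehat\partial g(x)+\delta\mathbf B^*\subseteq O$ for all $x$.

The function $\varphi_E$ is admissible, and so is the minimum of finitely many admissible functions. Let $U$ be the set of those $l\in O$ that agree near $0$ with an admissible function.

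(a) *If $g$ is admissible, $l\in O$, and $g\le l$ on some ball $\mathbf B(0,2s)$, then $l\in U$.* Replace $g$ on that ball by
$$\min\{g+\varepsilon(s-\|\cdot\|)_+,\ l\}.$$
This equals $g$ for $s\le\|x\|<2s$, and equals $l$ near $0$. By Lemma 2.1(a), the new function is admissible for small $\varepsilon$.

Applying (a) to $\varphi_E$ gives $E\subseteq U$. Applying it to finite minima gives $O\cap\operatorname{co}U\subseteq U$.

(b) *If $l\in U$ and $[l,l']\subseteq O$, then $l'\in U$.* Take an admissible function that equals $l$ on a ball about $0$. Add $\theta(\|x\|)\langle l'-l,x\rangle$, where $\theta$ is a slow cutoff supported well inside that ball. By (2.1), the result is admissible if $\theta$ is slow enough.

By (b), $U\cap A$ is relatively open in $A$. Let $W=\overline{\operatorname{co}}\,(U\cap A)$ and $l'\in A\cap W$. Choose $l\in\operatorname{co}(U\cap A)$ with $l-l'\in V$. Then $[l,l']\subseteq O$. So $l\in U$ by (a), and $l'\in U$ by (b).

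Thus $A\cap W=U\cap A$. Hence $W$ is $A$-isolating and contains $E$, and so $k\in U$. Take an admissible $g$ equal to $k$ near $0$. It is $(L+1)$-Lipschitz by Lemma 2.1(b). Replacing it by $tg(\cdot/t)$ with small $t>0$ completes the proof. ∎

The second lemma places a sequence of one-parameter families inside a single function on $X$. The parameter leaves no trace in the limiting subdifferential.

Assume $\dim X=\infty$. Fix a dense sequence $(x_j)$ in the unit ball of $X$, and put
$$V_i=\{x^*:|\langle x^*,x_j\rangle|<1/i\text{ for all }j\le i\}.$$
Let $p_i^*=e_{2i}^*$ and $q_i^*=e_{2i+1}^*$, with biorthogonal vectors $u_i,v_i$ from Lemma 2.3.

Choose radii $R_i\downarrow0$ and functions $\chi_i:[R_{i+1},R_i]\to[0,2]$, piecewise linear in $\log t$. We require that $\chi_i$ vanish near both endpoints, equal $2$ near some point $s_i$, and satisfy $|\chi_i'(t)|\le1/(it)$. On shell $i$, meaning $R_{i+1}<\|x\|\le R_i$, put $\alpha=(\chi_i(\|x\|)-1)_+$ and $\beta=\min\{\chi_i(\|x\|),1\}$. Define
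$$\Theta(x)=x-\alpha\big(\langle p_i^*,x\rangle u_i+\langle q_i^*,x\rangle v_i\big),\qquad\ell(x)=\alpha|\langle p_i^*,x\rangle|,\qquad\nu(x)=\beta|\langle q_i^*,x\rangle|.$$

**Lemma 4.2.** *Let $\dim X=\infty$, let $E\subseteq Z\subseteq X^*$ be nonempty compact sets, and let $M\ge0$. Let $F_i:X\times\mathbb R_+\to\mathbb R$ be uniformly Lipschitz, with $F_i(\cdot,0)=\varphi_E$. Assume that all Fréchet subgradients of each $F_i(\cdot,\lambda)$ lie in $Z+V_i$. Define*
$$f(x)=F_i(\Theta(x),\ell(x))-M\nu(x)\ \text{ on shell }i,\qquad f=\varphi_E\ \text{ elsewhere}.$$

(a) *The function $f$ is Lipschitz, $f(0)=0$, and $\partial f(0)\subseteq Z$.*

(b) *Suppose that $F_i(y,\lambda)=\langle k_i,y\rangle+\gamma_i\lambda$ near each point $(0,\lambda)$ with $\lambda>0$. Given $t_i>0$, let $c_i$ be the positive multiple of $u_i+t_iv_i$ of norm $s_i$. Then $f$ is linear near $c_i$, and $\nabla f(c_i)-k_i\to0$. Moreover, $f(c_i)=0$ if $\gamma_i=Mt_i$.*

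**Proof.** (a) The map $\Psi=(\Theta,\ell,\nu)$ has uniformly bounded local Lipschitz constants, and $\|\Psi(x)\|=O(\|x\|)$. Near each sphere $\|x\|=R_i$ it equals $(x,0,0)$. So $f$ is Lipschitz. On these spheres $f=\varphi_E$. Hence any $v^*\in\widehat\partial f(0)$ satisfies $v^*\le\varphi_E$, and so belongs to $E$.

For $x$ in shell $i$ and $h\in X$, put $\epsilon_i(h)=|\langle p_i^*,h\rangle|+|\langle q_i^*,h\rangle|+\|h\|/i$. With an absolute constant $\kappa$,
$$\limsup_{t\downarrow0}\Big\|\frac{\Psi(x+th)-\Psi(x)}t-(h,0,0)\Big\|\le\kappa\,\epsilon_i(h).\tag{4.12}$$
Near $x$ we have $f=\Phi\circ\Psi$, where $\Phi(y,\lambda,\mu)=F_i(y,|\lambda|)-M\mu$.

Let $v^*\in\widehat\partial f(x)$. Apply Lemma 2.1(a) to the sum of $\Phi$ and the indicator function of $\operatorname{gph}\Psi$. Up to arbitrarily small errors in norm, $v^*$ is a Fréchet subgradient of $\langle z^*,\Psi\rangle$ at a nearby point, and $z^*$ is a Fréchet subgradient of $\Phi$. The $X^*$-component of a Fréchet subgradient of $\Phi$ lies in $Z+V_i$. So (4.12), applied to $\pm h$, yields a uniformly bounded $y^*\in Z+V_i$ with
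$$|\langle v^*-y^*,h\rangle|\le\kappa'\epsilon_i(h)\qquad(h\in X),$$
where $\kappa'$ does not depend on $i$ or $x$. We have $\epsilon_i(h)\to0$, and bounded sequences chosen from the sets $V_i$ tend to $0$. Hence $\partial f(0)\subseteq Z$.

(b) Near $c_i$ we have $\alpha=\beta=1$, and $p_i^*,q_i^*$ are positive. Also $\Theta(c_i)=0$. Therefore $f$ agrees there with the functional
$$k_i+(\gamma_i-\langle k_i,u_i\rangle)p_i^*-(M+\langle k_i,v_i\rangle)q_i^*.$$
The coefficients of $p_i^*$ and $q_i^*$ are bounded. The value of this functional at $u_i+t_iv_i$ is $\gamma_i-Mt_i$. ∎

**Theorem 4.2.** *Let $X$ be an infinite-dimensional separable Asplund space. For a cone $C\subseteq X^*$ and a set $A\subseteq X^*$, the following are equivalent:*

(i) *There is a Lipschitz function $f:X\to\mathbb R$ with $f(0)=0$ and an error bound at $0$, such that $N(S_f,0)=C$ and $\partial f(0)=A$.*

(ii) *$A$ is nonempty and compact, and (L1), (L2) and (L3) hold.*

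**Proof.** Theorem 4.1 gives (i)⇒(ii). Assume (ii).

If $0\notin A$, take $B=A\cap C$. If $0\in A$, take $B$ as in (L1) and add $0$ to it. Let $A\subseteq L\mathbf B^*$ and $r=1/(4L+4)$. When $B\ne\emptyset$, choose $k_i\in A$ for odd $i$ with cluster set $A$, and $k_i\in B$ for even $i$ with cluster set $B$.

In each case below, $F_i$ has the form required in Lemma 4.2(b). That lemma, with $Z=A$, then gives $\partial f(0)=A$. What remains is to check the error bound and the normal cone.

*Case 1: $D=\emptyset$.* Here $C=\{0\}$, and $\varphi_A\le0$ by (L2). Choose $(k_i)$ in $A$ with cluster set $A$. Take $M=0$ and
$$F_i(y,\lambda)=\min\{\varphi_A(y),\ \langle k_i,y\rangle-\lambda\}.\tag{4.13}$$
Then $f\le0$, so $S_f=X$ and (i) holds.

In the other two cases we also apply Lemma 4.2(a), with $E=Z=B$ and the same $M$, to a second family $F_i^0$. This gives a Lipschitz function $f^0$ with $\partial f^0(0)\subseteq B$. We shall verify that:

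* $S_f=S_{f^0}$, and both functions have an error bound at $0$;
* $f(c_i)=0$ for even $i$.

The first property, together with (L1) for $f^0$, gives $N(S_f,0)\subseteq\operatorname{cone}B$. The second gives $\nabla f(c_i)\in\widehat N(S_f,c_i)$ for even $i$, and hence $B\subseteq N(S_f,0)$. So these two properties imply (i).

*Case 2: $0\in D$.* Then $0\in\overline{\operatorname{co}}\,B$, so $\varphi_A\le\varphi_B\le0$. For odd $i$, use (4.13) and $F_i^0=\varphi_B$. For even $i$, put $\varepsilon_i=1/(3i)$, $\gamma_i=\varepsilon_ir/2$, and
$$F_i^0=\min\{\varphi_B(y)+\varepsilon_i(r\lambda-\|y\|)_+,\ \langle k_i,y\rangle+\gamma_i\lambda\},\qquad F_i=\min\{F_i^0,\ \varphi_A(y)+\lambda\}.$$
The subgradient hypotheses of Lemma 4.2 follow from Lemma 2.1(a), since $2\varepsilon_i\mathbf B^*\subseteq V_i$.

If $F_i^0>0$, then $\|y\|<r\lambda$, and $\varphi_A(y)+\lambda\ge3\lambda/4\ge F_i^0$. Thus $F_i$ and $F_i^0$ have the same positive part for every $i$. Hence $f_+=f_+^0$.

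Let $L'$ be a common local Lipschitz constant of the functions $F_i(\Theta(\cdot),\ell(\cdot))$, and take $M=L'+1$. If $f(x)>0$, then $\ell(x)>0$, so $\beta=1$ near $x$. There, $f$ is an $L'$-Lipschitz function minus $M|\langle q_i^*,\cdot\rangle|$. Its Fréchet subgradients therefore have norm at least $1$. Lemma 2.2(b) gives the error bound for $f$, and hence for $f^0$.

Finally, for even $i$ the choice $t_i=\gamma_i/M$ gives $f(c_i)=0$.

*Case 3: $D\ne\emptyset$ and $0\notin D$.* We have $B\subseteq E_+\subseteq(0,1]D$ and $B\subseteq E_-\subseteq[1,T]D$. Also $\varphi_D=\varphi_B$. Consequently, for $\lambda\ge0$,
$$\min\{\varphi_{E_-}(y)-\lambda,\ \varphi_{E_+}(y)\}>0\iff\varphi_B(y)-\lambda>0,\tag{4.14}$$
$$\min\{\varphi_{E_+}(y)+\lambda,\ \varphi_{E_-}(y)+2T\lambda\}>0\iff\varphi_B(y)+\lambda>0.\tag{4.15}$$

For odd $i$, condition (L3) lets us fix $E\in\{E_-,E_+\}$ with $k_i\in H_A(E)$. Let $g_i$ be the function given by Lemma 4.1 for $E$, $V_i$, $r$ and $k_i$. Put $g_i^\lambda(y)=\lambda g_i(y/\lambda)$ for $\lambda>0$, and $g_i^0=\varphi_E$.

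These functions are uniformly Lipschitz in $(y,\lambda)$. Indeed, $w=g_i-\varphi_E$ is $(2L+1)$-Lipschitz, and it vanishes at $0$ and outside $\mathbf B(0,r)$. For $\lambda>\mu>0$ and $\|y\|<r\lambda$,
$$|\lambda w(y/\lambda)-\mu w(y/\mu)|\le(\lambda-\mu)\Big(|w(y/\lambda)|+(2L+1)\frac{\|y\|}\lambda\Big)\le\lambda-\mu.$$
For $\|y\|\ge r\lambda$, both terms on the left vanish.

Take $M=0$, and define the two families as follows.

| Index | $F_i$ | $F_i^0$ | $\gamma_i$ |
|---|---|---|---|
| $i$ odd, $E=E_-$ | $\min\{g_i^\lambda-\lambda,\ \varphi_{E_+}\}$ | $\varphi_B-\lambda$ | $-1$ |
| $i$ odd, $E=E_+$ | $\min\{g_i^\lambda+\lambda,\ \varphi_{E_-}+2T\lambda\}$ | $\varphi_B+\lambda$ | $1$ |
| $i$ even | $\min\{\varphi_{E_+}+\lambda,\ \varphi_{E_-}+2T\lambda,\ k_i\}$ | $\min\{\varphi_B+\lambda,\ k_i\}$ | $0$ |

In every row, $F_i(\cdot,0)=\varphi_{A_0}$ and $F_i^0(\cdot,0)=\varphi_B$. The remaining hypotheses of Lemma 4.2 hold by Lemma 4.1.

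In every row, $F_i>0$ if and only if $F_i^0>0$. This follows from (4.14) and (4.15), except when $i$ is odd and $\|y\|<r\lambda$. In that region, $|g_i^\lambda(y)|$, $|\varphi_B(y)|$ and $|\varphi_{E_\pm}(y)|$ are at most $\lambda/4$. So both functions are negative there in the first row, and both are positive in the second. Hence $S_f=S_{f^0}$.

Since $0\notin A$, both $f$ and $f^0$ have an error bound by Lemma 2.2(b). For even $i$ we have $\gamma_i=M=0$, so $f(c_i)=0$. This completes the proof. ∎

**Remark 4.1.** Let $\dim X=\infty$, let $a^*,b^*$ be linearly independent, and prescribe $N(S_f,0)=\mathbb R_+a^*$ together with an error bound.

* By Theorem 3.1, the data $\partial f(0)=\{a^*,b^*\}$ and $\partial^\infty f(0)=\{0\}$ occur for every modulus $\omega$ allowed there.
* By Theorem 4.1, these data occur for no Lipschitz function.
* By Theorem 4.2, the larger subdifferential $\partial f(0)=[a^*,b^*]$ does occur for a Lipschitz function.

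So the obstruction for Lipschitz functions depends on connectedness, and not only on convex hulls.

**Remark 4.2.** With the same $X$, $a^*$ and $b^*$, put $k_n=(a^*+b^*/n)/n$, $A=\{0\}\cup\{k_n:n\ge1\}$ and $C=\operatorname{cone}A$. Theorem 4.2 applies. The unit normal $k_n/\|k_n\|$ has the unique multiplier $1/\|k_n\|$, which tends to infinity. Thus the multiplier bounds of [7, Theorems 3.6 and 4.6] extend to no infinite-dimensional separable Asplund space.

## Conclusion

On infinite-dimensional separable Asplund spaces, we have determined which normal cones and coderivatives can occur together at a point of metric subregularity, for two classes of systems. For multifunctions into $\mathbb R^m$, the limiting BCQ of [7] is the only relation between them. This stays true for metrically regular convex-cone inequalities whose data are arbitrarily close to Lipschitz in modulus of continuity. For a real Lipschitz inequality, the complete list of relations is (L1)–(L3).

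In finite dimensions we proved only the necessity of (L1)–(L3). The corresponding inverse problem for vector-valued Lipschitz maps is not settled here.
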